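\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{A short convergence proof of the inertial nonconvex ADMM for image deblurring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonconvex \emph{Total Variation (TV) models} restore blurred images while keeping their edges sharp. For these models, Sun, Barrio, Rodr\'{\i}guez and Jiang proposed an \emph{Inertial Alternating Direction Method of Multipliers} (IADMM). They stated that its cluster points are critical and that, under the Kurdyka-{\L}ojasiewicz property, the whole sequence converges. Their argument uses five technical lemmas, and one of its identities was recently found to be incorrect. In this paper, we derive both theorems from one elementary lemma, under a weaker condition on the penalty parameter. We evaluate the augmented Lagrangian in the middle of an iteration, and we realize the resulting Lyapunov sequence as values of the Lagrangian itself. The proof needs no auxiliary function, no analysis of the limit set and no uniformized Kurdyka-{\L}ojasiewicz inequality. We also show that the coercivity hypothesis left implicit in the original theorem cannot simply be deleted, and we find the best constant in the penalty condition.
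\end{abstract}

\section{Introduction}
Deblurring asks for an $N\times N$ image $\tilde u$ from an observation $\tilde f=\tilde K\tilde u+\text{noise}$, where $\tilde K$ is a known linear operator. \emph{Total Variation regularization} \cite{rof} penalizes the absolute differences of neighboring pixels, and edges are better preserved when the absolute value is replaced by a nonconvex function $\varphi$, such as $|\cdot|^{1/2}$ \cite{nikolova}. Sun, Barrio, Rodr\'{\i}guez and Jiang \cite{sbrj} work with the penalized model
\begin{equation}\label{model}
\min_u\ \tfrac12\|Ku-f\|^2+g(\cT u),\qquad g(v):=\sigma\sum_i\varphi(v_i),
\end{equation}
where $\sigma>0$ and $K$, $f$, $\cT$ are recalled in Section~\ref{sec:3}. With $v=\cT u$ and a penalty parameter $\delta>0$, its augmented Lagrangian is
\begin{equation}\label{lag}
\cL(u,v,p):=\tfrac12\|Ku-f\|^2+g(v)-\langle p,\cT u-v\rangle+\tfrac{\delta}{2}\|\cT u-v\|^2 .
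\end{equation}

The Alternating Direction Method of Multipliers (ADMM) minimizes $\cL$ in $v$, then in $u$, and then updates $p$. Its nonconvex analyses \cite{lipong,hong,wang} bound the steps of $p$ by those of $u$. Inertial versions were studied in \cite{chen,bot} for convex problems, and in \cite{hien} for nonconvex problems with inertia in the primal blocks. The IADMM of \cite{sbrj} extrapolates the multiplier. Its analysis uses an auxiliary function, five technical lemmas and the uniformized Kurdyka-{\L}ojasiewicz (K\L) inequality of \cite{bst}. Recently, Jin, Deng and Wang \cite{jin} pointed out that the second equality of \cite[Eq.~(51)]{sbrj}, on which the descent lemma rests, is incorrect. They regard convergence with an inertial multiplier as unestablished, and they analyze a different algorithm, with projected multipliers and an increasing penalty.

In this paper, we give a short proof of both theorems of \cite{sbrj} for the unchanged algorithm. Several ingredients are known. Besides the bound on the dual steps, we use the value of $\cL$ just after the nonsmooth step. Without inertia, this is the merit function of Li and Pong \cite{lipongdr} and the Douglas-Rachford envelope \cite{psb}, with which Themelis and Patrinos \cite{tp} simplified the theory of nonconvex ADMM; their work is the closest to ours in method. Adding a squared step to a merit function is usual for inertial schemes \cite{ipiano}. Our last step is the capture argument of \cite{ama,abs}, and applying the K\L\ inequality at points near the iterates also occurs in \cite{bopr}. What we add is to take the envelope at the \emph{extrapolated} multiplier, and to absorb the squared step into $\cL$ by moving its first argument.

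Section~\ref{sec:2} fixes the definitions and Section~\ref{sec:3} recalls the algorithm. Section~\ref{sec:4} states the results, Section~\ref{sec:5} tests their hypotheses on two examples, and Section~\ref{sec:6} concludes. Appendixes A--C prove the two theorems. Appendix D proves a refinement on which they do not depend.

\section{Mathematical tools}\label{sec:2}
We write $\|\cdot\|$ for the Euclidean norm, and $A^*$ and $\|A\|_2$ for the adjoint and the operator norm of a matrix $A$.

\subsection{Subdifferentials}
For a proper lower semicontinuous function $J$, we denote by $\partial J$ its limiting subdifferential \cite[Def.~8.3]{rw}. A point $x$ is \emph{critical} if $0\in\partial J(x)$. Only two elementary rules are used \cite[8.8, 10.1, 10.5]{rw}. First, minimizers are critical. Second, if $J(x,v)=Q(x,v)+g(v)$ with $Q$ of class $\mathcal C^1$, then $\partial J(x,v)=\{\nabla_xQ\}\times(\nabla_vQ+\partial g(v))$. In particular,
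\begin{equation}\label{sub}
\partial\cL(u,v,p)=\{\nabla_u\cL(u,v,p)\}\times\big(\partial g(v)+p+\delta(v-\cT u)\big)\times\{v-\cT u\}.
\end{equation}

\subsection{Kurdyka-{\L}ojasiewicz property}
\begin{definition}[\cite{abs,bst}]\label{KL}
The function $J$ has the \emph{K\L\ property} at $\bar x\in\operatorname{dom}\partial J$ if there are $\eta>0$, a neighborhood $U$ of $\bar x$, and a continuous concave function $\rho:[0,\eta)\to[0,\infty)$, with $\rho(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
\[
\rho'(J(x)-J(\bar x))\,\dist(0,\partial J(x))\ge1\qquad\text{whenever } x\in U \text{ and } 0<J(x)-J(\bar x)<\eta .
\]
It is a \emph{K\L\ function} if this holds at every point of $\operatorname{dom}\partial J$.
\end{definition}

Proper lower semicontinuous semialgebraic functions are K\L\ functions \cite{bst}. We use this fact only in Section~\ref{sec:5}.

\section{Nonconvex IADMM algorithm}\label{sec:3}
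Let $N\ge2$, and let $\varphi:\mathbb R\to(-\infty,+\infty]$ be proper and lower semicontinuous. Define $D\in\mathbb R^{(N-1)\times N}$ by $(Dx)_i=x_i-x_{i+1}$. In \cite{sbrj}, the unknown $u\in\mathbb R^{2N^2}$ consists of two copies of the image, tied together by a weight $\beta\ge1$, and
\[
\cT=\begin{pmatrix}I_N\otimes D&0\\0&D\otimes I_N\end{pmatrix},\qquad
K=\begin{pmatrix}\tilde K&0\\ \beta I&-\beta I\end{pmatrix},\qquad
f=\begin{pmatrix}\tilde f\\0\end{pmatrix}.
\]
The eigenvalues of $\cT\cT^*$ are those of $DD^*=\operatorname{tridiag}(-1,2,-1)$. The latter has eigenvectors $(\sin\frac{ij\pi}{N})_i$ and eigenvalues $4\sin^2\frac{j\pi}{2N}$, for $1\le j<N$. Hence
\begin{equation}\label{theta}
\|p\|\le\theta\|\cT^*p\|\quad\text{for all }p,\qquad \theta:=1/\big(2\sin\tfrac{\pi}{2N}\big).
\end{equation}

Given $\alpha\ge0$ and $z^0=z^1$, the IADMM generates $z^k=(u^k,v^k,p^k)$ by
\begin{equation}\label{scheme}
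\left\{\begin{aligned}
\hp^k&=p^k+\alpha(p^k-p^{k-1}),\\
v^{k+1}&\in\arg\min_v\cL(u^k,v,\hp^k),\\
u^{k+1}&=\arg\min_u\cL(u,v^{k+1},\hp^k),\\
p^{k+1}&=\hp^k+\delta(v^{k+1}-\cT u^{k+1}),
\end{aligned}\right.\qquad k=1,2,\dots
\end{equation}
Extrapolations of $u^k$ and $v^k$ are also formed in \cite{sbrj}, but they enter no update. The minimizer $v^{k+1}$ exists, for instance, when $\varphi$ is bounded below. Our results hold for every sequence satisfying \eqref{scheme}.

\smallskip
\textbf{Assumption 1} (\cite{sbrj})\textbf{:} $\operatorname{Null}(K_0)\cap\operatorname{Null}(\cT)=\{0\}$, where $K_0$ is the matrix $K$ with $\beta=1$.
\smallskip

Since $K$ and $K_0$ have the same null space, $M:=K^*K+\delta\cT^*\cT$ is positive definite, and $\|x\|_M^2:=\|Kx\|^2+\delta\|\cT x\|^2$ defines a norm. The $u$-step minimizes a quadratic with Hessian $M$, so that
\begin{equation}\label{quad}
\cL(u,v^{k+1},\hp^k)=\cL(u^{k+1},v^{k+1},\hp^k)+\tfrac12\|u-u^{k+1}\|_M^2\qquad\text{for all }u.
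\end{equation}
Its optimality condition, combined with the last line of \eqref{scheme}, reads
\begin{equation}\label{opt}
\cT^*p^k=K^*(Ku^k-f),\qquad k\ge2 .
\end{equation}

\section{Convergence analysis}\label{sec:4}
We first state the theorems and outline the argument, and then give the lemma behind them. Assumption 1 is in force from now on.

\subsection{Main results}
Our condition on the penalty parameter is
\begin{equation}\label{cond}
\delta\ge4(1+\alpha)\ell,\qquad \ell:=\theta^2\|K\|_2^2 .
\end{equation}

\begin{theorem}[Stationary point convergence]\label{th1}
If \eqref{cond} holds, every cluster point of $\{z^k\}$ is a critical point of $\cL$.
\end{theorem}

\begin{theorem}[Sequence convergence]\label{th2}
Suppose that \eqref{cond} holds and that $\cL$ is a K\L\ function. If $\varphi$ is coercive, or more generally if $\{z^k\}$ has a cluster point, then $\{z^k\}$ converges to a critical point of $\cL$.
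\end{theorem}

\begin{remark}
These statements contain Theorems 1 and 2 of \cite{sbrj}, as the following comparison shows.
\begin{enumerate}
\item Both theorems there require $\delta>(6+7\alpha^2)\theta^2\|K\|_2^4/\nu$. The number $\nu$ is introduced as the least singular value of $\binom{\cT}{K_0}$ and is used as a lower bound for the eigenvalues of $M$. A constant unit vector $x$ has $\cT x=0$ and $K_0x=Kx$. So in either sense $\nu\le\max\{\|Kx\|,\|Kx\|^2\}\le\|K\|_2^2$, because $\|K\|_2\ge\beta\ge1$. Since $6+7\alpha^2>4(1+\alpha)$, condition \eqref{cond} follows.
\item The K\L\ property is assumed there for $F(u,v,p,x):=\cL(u,v,p)+\frac{7\alpha^2\theta^2\|K\|_2^4}{2\delta}\|u-x\|^2$. At $x=u$ we have $F=\cL$ and $\partial F=\partial\cL\times\{0\}$, so $\cL$ is a K\L\ function whenever $F$ is.
\item Coercivity of $\varphi$ is assumed in \cite[Lemma 6]{sbrj}, on which the proof of \cite[Theorem 2]{sbrj} depends, although that theorem does not repeat it. With no hypothesis of this kind the statement is false (Section~\ref{ex1}). The existence of a cluster point is the weakest one possible.
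\end{enumerate}
\end{remark}

The proof follows the quantities
\begin{equation}\label{defs}
a_k:=\|u^k-u^{k-1}\|_M,\qquad e_k:=a_k+a_{k+1},\qquad E_k:=\cL(u^k,v^{k+1},\hp^k),\qquad V_k:=E_k+\tfrac14a_k^2 .
\end{equation}
Here is a \emph{sketch of the proof}, in two parts.

\textbf{I}. From $E_k$ to $E_{k+1}$ the multiplier changes only once, from $\hp^k$ to $\hp^{k+1}$. It does so at $(u^{k+1},v^{k+1})$, where \eqref{scheme} gives the residual. One Cauchy-Schwarz inequality then yields $V_k-V_{k+1}\ge e_k^2/16$. In contrast, \cite{sbrj} passes from $p^k$ to $\hp^k$ and then to $p^{k+1}$. The first of these changes involves $\cT u^k-v^k$, which equals $(\hp^{k-1}-p^k)/\delta$ but is replaced there by $(p^{k+1}-\hp^k)/\delta$. This is the error noted in \cite{jin}, and the term does not arise here.

\textbf{II}. By \eqref{quad}, moving the first argument of $\cL$ raises its value by any prescribed amount. Thus $V_k=\cL(w^k)$ at a point $w^k$ where $\cL$ has a subgradient of size $O(e_k)$. The same number $e_k$ now measures both the decrease and the subgradient. Dividing one by the other, the K\L\ inequality at a single cluster point bounds the step, and convergence follows by monotonicity.

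\subsection{Technical lemma}
\begin{lemma}\label{lem}
If \eqref{cond} holds, then for every $k\ge3$,
\begin{align}
\delta\|v^{k+1}-\cT u^{k+1}\|=\|p^{k+1}-\hp^k\|&\le\tfrac14\sqrt\delta\,e_k,\label{res}\\
V_k-V_{k+1}&\ge\tfrac1{16}e_k^2,\label{des}\\
V_k&\ge\tfrac14\|Ku^k-f\|^2+g(v^{k+1}).\label{low}
\end{align}
\end{lemma}

The factor $4(1+\alpha)$ in \eqref{cond} was chosen to make these constants simple. A different weight in $V_k$ gives the best factor.

\begin{proposition}\label{sharp}
Theorems \ref{th1} and \ref{th2} remain true when \eqref{cond} is replaced by $\delta>(1+2\alpha)\ell$.
\end{proposition}

For $\alpha=0$, this corresponds to the tight stepsize bound of \cite{tp} for a convex smooth term.

\section{Examples}\label{sec:5}
Both examples are instances of \eqref{model}. Take $N=2$ and $\tilde f=0$, and let $\tilde K$ replace each pixel by the mean of the image. Then Assumption 1 holds, $\theta^2=\frac12$, and $\ell\le\beta^2+\frac12$. Let $c=\frac12(1,-1,-1,1)$ be the checkerboard image and put $b_\pm=(c,\pm c)$. All entries of $\cT b_+$ and $\cT b_-$ have modulus one, and
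\[
Kb_+=0,\qquad K^*Kb_-=2\beta^2b_-,\qquad \cT^*\cT b_-=2b_- .
\]

\subsection{Divergence without coercivity}\label{ex1}
Let $\delta>0$ and $\alpha\ge0$ be arbitrary, $\sigma=\delta/4$ and $\varphi(t)=1/(1+t^2)$. Then $\cL$ and $F$ are semialgebraic, hence K\L\ functions. Since $\varphi''\ge-2$, the map $\psi(t)=t+\varphi'(t)/4$ is an odd increasing bijection of $\mathbb R$, and the $v$-step applies $\psi^{-1}$ to each entry of $\cT u^k-\hp^k/\delta$. Therefore
\[
z^k=(t_kb_+,\,t_k\cT b_+,\,0),\qquad t_0=t_1=1,\qquad t_{k+1}=\psi^{-1}(t_k)\quad(k\ge1),
\]
satisfies \eqref{scheme}. As $\psi(t)<t$ for all $t>0$, the sequence $t_k$ increases and has no finite limit.

\subsection{The factor $1+2\alpha$ cannot be lowered}
Let $\delta=(1+2\alpha)\beta^2$, $\sigma=\delta/2$ and $\varphi(t)=|t^2-1|$, which is coercive and semialgebraic. Put $z^0=z^1$, with $v^1$ arbitrary, and
\[
u^1=-\frac{\beta^2}{3\delta}\,b_-,\qquad u^k=\frac{(-1)^k}{3}\,b_-\quad(k\ge2),\qquad p^k=\frac{(-1)^k\beta^2}{3}\,\cT b_-\quad(k\ge1).
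\]
Then $\hp^k=\delta\cT u^k$ for all $k\ge1$. So the $v$-step minimizes $\sum_i(|v_i^2-1|+v_i^2)$, and it may return any point of $[-1,1]^4$. We select $v^{k+1}=\cT u^{k+1}-\cT u^k+p^{k+1}/\delta$, a sum of three vectors with entries in $[-\frac13,\frac13]$. The last line of \eqref{scheme} and \eqref{opt} both hold, and together they give the optimality of $u^{k+1}$.

This orbit eventually has period two. Its cluster points are not critical, since $\delta(v^{k+1}-\cT u^{k+1})=(2+2\alpha)p^{k+1}\ne0$ for $k\ge2$. Finally, $\delta/\ell\ge(1+2\alpha)\beta^2/(\beta^2+\frac12)$, which tends to $1+2\alpha$ as $\beta\to\infty$.

\section{Conclusion}\label{sec:6}
Both convergence theorems for the nonconvex IADMM follow from one lemma on the augmented Lagrangian at the extrapolated multiplier. The argument covers every inertial parameter $\alpha\ge0$ and uses the K\L\ property at one point only. Its penalty condition does not involve $\nu$, so the randomized estimate of this number in \cite{sbrj} is not needed to choose $\delta$.

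\section*{Appendix A: Proof of Lemma \ref{lem}}
Put $d^k=u^k-u^{k-1}$ and $q^k=p^k-p^{k-1}$. For $k\ge3$, \eqref{opt} gives $\cT^*q^k=K^*Kd^k$. Hence, by \eqref{theta},
\begin{equation}\label{dual}
\|q^k\|^2\le\ell\|Kd^k\|^2=\ell\langle q^k,\cT d^k\rangle\le\ell\|q^k\|\,\|\cT d^k\| .
\end{equation}
Since $\sqrt\delta\|\cT d^k\|\le a_k$, condition \eqref{cond} yields $(1+\alpha)\|q^k\|\le\frac14\sqrt\delta\,a_k$. Thus both vectors
\begin{equation}\label{two}
\hp^{k+1}-\hp^k=(1+\alpha)q^{k+1}-\alpha q^k,\qquad p^{k+1}-\hp^k=q^{k+1}-\alpha q^k
\end{equation}
have norm at most $\frac14\sqrt\delta\,e_k$. This proves \eqref{res}.

The minimality of $v^{k+2}$, identity \eqref{quad} at $u=u^k$, and the last line of \eqref{scheme} give
\begin{equation}\label{core}
E_{k+1}\le\cL(u^{k+1},v^{k+1},\hp^{k+1})=E_k-\tfrac12a_{k+1}^2+\tfrac1\delta\langle\hp^{k+1}-\hp^k,\,p^{k+1}-\hp^k\rangle .
\end{equation}
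The last term is at most $\frac1{16}e_k^2$. So $V_k-V_{k+1}\ge\frac14(a_k^2+a_{k+1}^2)-\frac1{16}e_k^2\ge\frac1{16}e_k^2$, which is \eqref{des}.

Completing the square in \eqref{lag} gives $E_k\ge\frac12\|Ku^k-f\|^2+g(v^{k+1})-\frac1{2\delta}\|\hp^k\|^2$. By \eqref{theta} and \eqref{opt}, $\|p^k\|^2\le\ell\|Ku^k-f\|^2$. Therefore
\[
\tfrac1{2\delta}\|\hp^k\|^2\le\tfrac1\delta\|p^k\|^2+\tfrac{\alpha^2}\delta\|q^k\|^2\le\tfrac14\|Ku^k-f\|^2+\tfrac1{16}a_k^2,
\]
and \eqref{low} follows.\hfill$\square$

\section*{Appendix B: Proof of Theorem \ref{th1}}
Let $z^{k+1}\to\bar z=(\bar u,\bar v,\bar p)$ as $k\to\infty$ in an index set $S$. By \eqref{low} and the lower semicontinuity of $g$, the nonincreasing sequence $\{V_k\}_{k\ge3}$ is bounded below along $S$. So it has a finite limit $\bar V$. Then $e_k\to0$ by \eqref{des}, and $E_k\to\bar V$. From \eqref{res} and \eqref{opt} we obtain $(u^k,v^{k+1},\hp^k)\to\bar z$ along $S$, and
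\begin{equation}\label{kkt}
\cT\bar u=\bar v,\qquad \cT^*\bar p=K^*(K\bar u-f).
\end{equation}
These equations say that $\nabla_p\cL(\bar z)=0$ and $\nabla_u\cL(\bar z)=0$. For every $v$, lower semicontinuity and the minimality of $v^{k+1}$ give
\[
\cL(\bar z)\le\lim_{k\in S}E_k=\bar V\le\lim_{k\in S}\cL(u^k,v,\hp^k)=\cL(\bar u,v,\bar p).
\]
Thus $\bar v$ minimizes $\cL(\bar u,\cdot,\bar p)$, and $0\in\partial\cL(\bar z)$ by \eqref{sub}. Taking $v=\bar v$ also shows that $\bar V=\cL(\bar z)$.\hfill$\square$

\section*{Appendix C: Proof of Theorem \ref{th2}}
If $\varphi$ is coercive, then $g$ is coercive and bounded below, so \eqref{des} and \eqref{low} bound $v^k$, $Ku^k$ and $e_k$. In turn, \eqref{res} bounds $\cT u^k$, Assumption 1 bounds $u^k$, and \eqref{opt} with \eqref{theta} bounds $p^k$. Hence in all cases there is a cluster point $\bar z$. By Appendix B, it is critical, $e_k\to0$, and $V_k\downarrow\bar V=\cL(\bar z)$. Let $\eta,U,\rho$ be given by Definition~\ref{KL} for $\cL$ at $\bar z$.

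Choose any $y^k$ with $\|y^k-u^{k+1}\|_M^2=a_{k+1}^2+\frac12a_k^2$, and put $w^k=(y^k,v^{k+1},\hp^k)$. By \eqref{quad}, \eqref{sub} and the optimality condition $0\in\partial g(v^{k+1})+\hp^k+\delta(v^{k+1}-\cT u^k)$,
\[
\cL(w^k)=V_k,\qquad \big(M(y^k-u^{k+1}),\ \delta\cT(u^k-y^k),\ v^{k+1}-\cT y^k\big)\in\partial\cL(w^k).
\]
The vectors $y^k-u^{k+1}$ and $u^{k+1}-u^k$, and those in \eqref{res}, are $O(e_k)$. Moreover, $\bar v=\cT\bar u$ and $\|p^{k+1}-\bar p\|\le\theta\|K^*K(u^{k+1}-\bar u)\|$, by \eqref{kkt}, \eqref{opt} and \eqref{theta}. So there is $C>0$ such that, for all $k\ge3$,
\begin{equation}\label{near}
\dist(0,\partial\cL(w^k))\le Ce_k,\qquad \|w^k-\bar z\|+\|z^{k+1}-\bar z\|\le C\big(\|u^k-\bar u\|_M+e_k\big).
\end{equation}

Fix $r>0$ and $k_0\ge3$ such that, for $k\ge k_0$, we have $V_k-\bar V<\eta$, and $\|u^k-\bar u\|_M<r$ implies $w^k\in U$. For $k\ge k_0$ define
\[
\rho_k:=\rho(V_k-\bar V),\qquad R_k:=\|u^k-\bar u\|_M+16C\rho_k .
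\]
Suppose that $R_k<r$. If $e_k>0$, then $V_k>\bar V$ by \eqref{des}, and concavity, the K\L\ inequality at $w^k$ and \eqref{des} give
\[
\rho_k-\rho_{k+1}\ge\rho'(V_k-\bar V)(V_k-V_{k+1})\ge\frac1{Ce_k}\cdot\frac{e_k^2}{16}=\frac{e_k}{16C}.
\]
The resulting inequality is trivial if $e_k=0$. Since $\|u^{k+1}-u^k\|_M\le e_k$, it follows that $R_{k+1}\le R_k$.

Thus $R_k$ is nonincreasing once it falls below $r$. But $\liminf R_k=0$, because $\rho_k\to0$ and $\bar u$ is a cluster point of $\{u^k\}$. Hence $R_k\to0$, and $z^k\to\bar z$ by \eqref{near}.\hfill$\square$

\section*{Appendix D: Proof of Proposition \ref{sharp}}
Relations \eqref{dual}--\eqref{core} do not use \eqref{cond}. Put $t=\delta/\ell>1+2\alpha$ and $\tau=1/(t^2+t)$. By \eqref{dual}, $a_k^2\ge(1/\ell+\delta/\ell^2)\|q^k\|^2$, that is, $\|q^k\|^2\le\delta\tau a_k^2$. This gives \eqref{res} with another constant. Expanding by \eqref{two} and using $2|\langle q^{k+1},q^k\rangle|\le\|q^{k+1}\|^2+\|q^k\|^2$, we bound the last term of \eqref{core} by $\tau(Aa_{k+1}^2+Ba_k^2)$, where
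\[
A=1+2\alpha+\tfrac12\alpha^2,\qquad B=\alpha+\tfrac32\alpha^2,\qquad 2(A+B)=(1+2\alpha)(2+2\alpha)<t^2+t .
\]
So $\varepsilon:=\frac14-\frac12\tau(A+B)>0$. Redefine $V_k:=E_k+\mu a_k^2$ with $\mu=\tau B+\varepsilon$. Then $V_k-V_{k+1}\ge\varepsilon(a_k^2+a_{k+1}^2)\ge\frac\varepsilon2e_k^2$. Since $\|\hp^k\|^2\le(1+\alpha)(\|p^k\|^2+\alpha\|q^k\|^2)$ and $\alpha(1+\alpha)\le2B$, completing the square as in Appendix A gives
\[
V_k\ge\tfrac12\Big(1-\frac{1+\alpha}{t}\Big)\|Ku^k-f\|^2+g(v^{k+1}).
\]
Thus Lemma~\ref{lem} holds with other positive constants. Appendixes B and C now apply, with $\|y^k-u^{k+1}\|_M^2=a_{k+1}^2+2\mu a_k^2$ and with $2/\varepsilon$ in place of $16$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{rof} L. I. Rudin, S. Osher, and E. Fatemi, ``Nonlinear total variation based noise removal algorithms,'' \emph{Physica D}, vol. 60, 1992.
\bibitem{nikolova} M. Nikolova, M. K. Ng, S. Zhang, and W.-K. Ching, ``Efficient reconstruction of piecewise constant images using nonsmooth nonconvex minimization,'' \emph{SIAM J. Imaging Sci.}, vol. 1, 2008.
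\bibitem{sbrj} T. Sun, R. Barrio, M. Rodr\'{\i}guez, and H. Jiang, ``Inertial nonconvex alternating minimizations for the image deblurring,'' \emph{IEEE Trans. Image Process.}, 2019, doi:10.1109/TIP.2019.2924339. Numbering follows arXiv:1907.12945.
\bibitem{lipong} G. Li and T. K. Pong, ``Global convergence of splitting methods for nonconvex composite optimization,'' \emph{SIAM J. Optim.}, vol. 25, 2015.
\bibitem{hong} M. Hong, Z.-Q. Luo, and M. Razaviyayn, ``Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{wang} Y. Wang, W. Yin, and J. Zeng, ``Global convergence of ADMM in nonconvex nonsmooth optimization,'' \emph{J. Sci. Comput.}, vol. 78, 2019.
\bibitem{chen} C. Chen, R. H. Chan, S. Ma, and J. Yang, ``Inertial proximal ADMM for linearly constrained separable convex optimization,'' \emph{SIAM J. Imaging Sci.}, vol. 8, 2015.
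\bibitem{bot} R. I. Bo\c{t} and E. R. Csetnek, ``An inertial alternating direction method of multipliers,'' arXiv:1404.4582, 2014.
\bibitem{hien} L. T. K. Hien, D. N. Phan, and N. Gillis, ``Inertial alternating direction method of multipliers for non-convex non-smooth optimization,'' \emph{Comput. Optim. Appl.}, 2022, arXiv:2102.05433.
\bibitem{bst} J. Bolte, S. Sabach, and M. Teboulle, ``Proximal alternating linearized minimization for nonconvex and nonsmooth problems,'' \emph{Math. Program.}, vol. 146, 2014.
\bibitem{jin} J. Jin, K. Deng, and H. Wang, ``An adaptive inertial proximal ADMM for nonconvex composite optimization,'' arXiv:2612.12654, 2026.
\bibitem{lipongdr} G. Li and T. K. Pong, ``Douglas-Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems,'' \emph{Math. Program.}, vol. 159, 2016.
\bibitem{psb} P. Patrinos, L. Stella, and A. Bemporad, ``Douglas-Rachford splitting: complexity estimates and accelerated variants,'' arXiv:1407.6723, 2014.
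\bibitem{tp} A. Themelis and P. Patrinos, ``Douglas-Rachford splitting and ADMM for nonconvex optimization: tight convergence results,'' \emph{SIAM J. Optim.}, vol. 30, 2020, arXiv:1709.05747.
\bibitem{ipiano} P. Ochs, Y. Chen, T. Brox, and T. Pock, ``iPiano: inertial proximal algorithm for nonconvex optimization,'' \emph{SIAM J. Imaging Sci.}, vol. 7, 2014.
\bibitem{ama} P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol. 16, 2005.
\bibitem{abs} H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods,'' \emph{Math. Program.}, vol. 137, 2013.
\bibitem{bopr} S. Bonettini, P. Ochs, M. Prato, and S. Rebegoldi, ``An abstract convergence framework with application to inertial inexact forward-backward methods,'' \emph{Comput. Optim. Appl.}, vol. 84, 2023.
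\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
\end{thebibliography}
\end{document}
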